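# Identifiability in Linear-Mixture Domain Adaptation: A Joint-Distribution View

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the identifiability theorem of Zhang, Gong, and Schölkopf (2015) for domain adaptation with multiple sources and finitely many classes. The theorem assumes that each target class conditional is a linear mixture of the source conditionals of that class, and that nonzero linear combinations of source conditionals, one from each class, are linearly independent. It concludes that a model of this form which reproduces the target feature distribution also reproduces the target joint distribution. We give a proof of a few lines that compares the two joint distributions directly and uses no auxiliary result. We also show that the independence assumption is necessary whenever the target has strictly positive class probabilities and mixing weights. The proof streamlines a classical argument for finite mixtures.

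---

A classifier is often trained in one environment and used in another, which leads to the problem of domain adaptation (DA). Take medical diagnosis as an example. Several hospitals, the source domains, record both the measurements $X$ and the disease $Y$, while a new hospital, the target domain, records only $X$. Disease frequencies may differ between hospitals, and so may the way a disease shows up in the measurements. One would like to know when the unlabeled data still determine $P_{XY}$ on the target domain.

Several works answer this question by restricting how $P_{X|Y}$ changes. (Zhang et al. 2013) considered location-scale changes from a single source. (Zhang, Gong, and Schölkopf 2015), henceforth ZGS, modeled each target conditional as a linear mixture of source conditionals; their Theorem 1 is our subject. Related linear independence conditions appear in (Gong et al. 2018, Proposition 3) for generative networks and in (Ng et al. 2026) for latent representations.

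The underlying idea is to subtract two representations of one mixture and apply linear independence. It belongs to the classical theory of finite mixtures (Teicher 1963; Yakowitz and Spragins 1968). As we recall it, (Zhang et al. 2013) already performs this subtraction class by class. We claim no credit for either idea.

Our simplification lies in what is compared. We work with the joint distribution throughout, so the mixing weights never enter the argument, and the prior and conditionals need not be identified first. The comparison with earlier proofs has a limit, however. The main text of ZGS contains no proof of the theorem, and their supplementary material was not available to us. We therefore cannot certify that our proof is strictly simpler than every existing one, and we expect that theirs shares its central step.

## 1 DA with Linearly Mixed $P_{X|Y}$

Let $X$ take values in an arbitrary measurable space $\mathcal X$, and let $Y$ take the values $c_1,\dots,c_C$. There are $n$ source domains. Linear combinations and linear independence refer to the real vector space of finite signed measures on $\mathcal X$. Table 1 collects the notation.

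Table 1: Main symbols.

| Symbol | Meaning |
|---|---|
| $P^{(i)}_{X\mid Y=c_j}$ | conditional of class $c_j$ in source $i$ |
| $P^t_{XY}$, $P^{new}_{XY}$ | target joint distribution, and a candidate for it |
| $P_{X,Y=c_j}$ | the $j$th *slice* of $P_{XY}$, i.e., the measure $B\mapsto P_{XY}(B\times\{c_j\})$ |
| $\mathcal S_j$ | linear span of the source conditionals of class $c_j$ |

### 1.1 Model: One Subspace for Each Class

**Motivation** A joint distribution is the same thing as the list of its $C$ slices, and its feature distribution is their sum. The linear mixture model confines the $j$th slice to the known subspace $\mathcal S_j$. The question is thus whether a sum determines its terms.

**Formulation** As in ZGS, a source in which class $c_j$ does not occur is left out of all sums and spans for that class. Every class occurs in some source, as their first assumption requires.

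**A₁.** For every $j$, $P^t_{X|Y=c_j}$ is a linear combination of the source conditionals $P^{(i)}_{X|Y=c_j}$, with real coefficients that sum to one.

A *candidate* is specified by a probability vector $P^{new}_Y$ and real weights $\alpha_{ij}$ with $\sum_i\alpha_{ij}=1$ for every $j$, through

$$
P^{new}_{X|Y=c_j}=\sum_i\alpha_{ij}P^{(i)}_{X|Y=c_j},\qquad
P^{new}_{X,Y=c_j}=P^{new}_Y(c_j)\,P^{new}_{X|Y=c_j}. \tag{1}
$$

Its feature distribution is $P^{new}_X=\sum_jP^{new}_{X,Y=c_j}$. The weights may be negative, so a candidate is in general only a signed measure.

**Theorem 1 (ZGS).** *Suppose that A₁ holds, together with the following condition:*

**A₂.** *Any nonzero $v_1\in\mathcal S_1,\dots,v_C\in\mathcal S_C$ are linearly independent.*

*Then every candidate with $P^{new}_X=P^t_X$ satisfies $P^{new}_{XY}=P^t_{XY}$. Thus $P^{new}_Y=P^t_Y$, and $P^{new}_{X|Y=c_j}=P^t_{X|Y=c_j}$ for every class with $P^t_Y(c_j)>0$.*

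ZGS write A₂ in coordinates, with $v_j=\sum_i d_{ij}P^{(i)}_{X|Y=c_j}$ and $\sum_i d_{ij}^2\neq0$; the latter condition is automatic when $v_j\ne0$. Their wording could also be read as requiring independence of the nonzero $v_j$ when some others vanish. That reading implies the condition above, so both readings are covered.

### 1.2 Scope of the Theorem

ZGS state the last conclusion as $P^{new}_{X|Y}=P^t_{X|Y}$. We have spelled out its usual meaning, equality for $P^t_Y$-almost every label, because the claim is false for absent classes.

To see this, take $n=C=2$ and $\mathcal X=\{1,2,3\}$. Let the conditional of $c_1$ be the point mass $\delta_1$ in both sources, and let those of $c_2$ be $\delta_2$ and $\delta_3$. Then A₂ holds. If the target is concentrated on $(1,c_1)$, every candidate with $P^{new}_Y(c_1)=1$ matches it, whether its conditional for $c_2$ is $\delta_2$ or $\delta_3$. The example also shows that the weights need not be identifiable even for a class that is present, since $\alpha_{11}$ is arbitrary.

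One may ask whether a weaker condition could replace A₂. For targets with positive weights, none can.

**Proposition 1.** *Suppose that $P^t_{X,Y=c_j}=\sum_i\beta_{ij}P^{(i)}_{X|Y=c_j}$ for every $j$, with all $\beta_{ij}>0$. If A₂ fails, then some candidate with strictly positive $P^{new}_Y(c_j)$ and $\alpha_{ij}$ satisfies $P^{new}_X=P^t_X$ and $P^{new}_{XY}\neq P^t_{XY}$.*

This proposition is not used in the proof of Theorem 1.

## 2 Identification by Comparing Joint Distributions

### 2.1 Sufficiency of A₂

**Proof of Theorem 1.** By A₁ and (1), the $j$th slices of $P^{new}_{XY}$ and $P^t_{XY}$ both lie in $\mathcal S_j$. Their difference, like any vector in a nonzero vector space, can be written as $\lambda_jv_j$ with $\lambda_j\in\mathbb R$ and $0\neq v_j\in\mathcal S_j$. Summing over the classes gives

$$
\sum_{j=1}^C\lambda_jv_j=P^{new}_X-P^t_X=0 .
$$

By A₂ every $\lambda_j$ is zero, that is, $P^{new}_{XY}=P^t_{XY}$.

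The remaining claims follow because, for both joint distributions, $P_Y(c_j)$ is the total mass of the $j$th slice, and $P_{X|Y=c_j}$ is that slice divided by its mass whenever the mass is positive. ∎

The first paragraph of the proof uses neither positivity nor normalization of the candidate. It therefore applies unchanged to slices $\sum_i\beta_{ij}P^{(i)}_{X|Y=c_j}$ with *arbitrary* real $\beta_{ij}$. Under A₁ and A₂, if such slices sum to $P^t_X$, they are the target slices, and in particular they form a probability distribution.

This is convenient because the estimator of ZGS optimizes over $\beta_{ij}$. An array with $\sum_i\beta_{ij}=0$ and some $\beta_{ij}\ne0$ for a class $j$ cannot be factored as $P^{new}_Y(c_j)\alpha_{ij}$, but the argument covers it all the same.

### 2.2 Necessity of A₂

We adapt the standard perturbation argument for linearly dependent mixture components.

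**Proof of Proposition 1.** Since A₂ fails, there are nonzero $v_j\in\mathcal S_j$ and scalars $\lambda_j$, not all zero, with $\sum_j\lambda_jv_j=0$. Write $\lambda_jv_j=\sum_id_{ij}P^{(i)}_{X|Y=c_j}$. Taking total masses gives $\sum_{i,j}d_{ij}=0$, and likewise $\sum_{i,j}\beta_{ij}=1$.

For sufficiently small $\varepsilon>0$, the numbers $\beta'_{ij}=\beta_{ij}+\varepsilon d_{ij}$ are therefore positive and sum to one. Define a candidate by

$$
P^{new}_Y(c_j)=\sum_i\beta'_{ij},\qquad \alpha_{ij}=\beta'_{ij}/P^{new}_Y(c_j).
$$

Its $j$th slice differs from that of the target by $\varepsilon\lambda_jv_j$. These differences sum to zero, so $P^{new}_X=P^t_X$. They are not all zero, so $P^{new}_{XY}\ne P^t_{XY}$. ∎

## 3 Conclusion and discussions

We proved the identifiability theorem of ZGS under its original assumptions, with one subtraction and one application of A₂. The proof allows negative weights and linearly dependent sources within a class, and it needs no densities.

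There appears to be little left to remove. For targets with positive weights, Theorem 1 and Proposition 1 show that identifiability is equivalent to A₂, and applying A₂ is the only substantive step of the proof. Both results concern exact equality of population distributions; estimation from finite samples and violations of A₁ require separate analysis.
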